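# The Cost of Output Perturbation for Differentially Private Counting Queries: Linear, Quadratic, or a Tower

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mechanism that releases the answers to counting queries may work from the database, or only from the exact answers (output perturbation). Wang, Basciftci, and Ishwar showed that the two options are equally good for privacy measures obeying their linkage inequality, and that differential privacy violates this inequality. We determine how much of the equivalence survives. Fix $\varepsilon=1/5$ and an error level $\alpha\le 1/20$, where error is the expected maximum error on the worst database. Suppose that $m$ records suffice when the database is available. For the worst family of queries, the number of records that output perturbation needs to reach error $6\alpha$ is $\Theta(m)$ under pure differential privacy and $\Theta(m^2)$ under concentrated differential privacy. Under approximate differential privacy, with $\delta=1/(50n^2)$ on $n$ records, it is a tower of exponentials of height between $\Omega(m/\log^2 m)$ and $O(m)$. All three lower bounds come from one family of queries on graphs of large girth.

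## I. Introduction

A private data release should convey useful statistics while concealing the records from which they were computed. Most general-purpose methods for differential privacy [2] use the records only through the exact values of those statistics. This is true of additive noise with arbitrary post-processing, of the net mechanism [3], and of private multiplicative weights [4]. We ask how much this restriction can cost.

Wang, Basciftci, and Ishwar [1] compared mechanisms that observe the sensitive data (*inference*), the useful data (*output perturbation*), or both (*full data*). They proved that output perturbation is at least as good as inference, and that it matches full data when common information equals mutual information. Both theorems assume a *linkage inequality*, which they showed to fail for differential privacy. They did not determine whether the theorems fail with it, or by how much.

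We answer this question for counting queries, with three contributions. First, we construct $N$ queries on which output perturbation gains nothing from the usual relaxations of pure privacy. For small constant error it needs order $\log N$ records. Inference needs only order $\sqrt{\log N}$ under concentrated privacy, and nearly $\log^* N$ under approximate privacy. Second, we show that under approximate privacy, output perturbation always succeeds with a number of records polynomial in the Littlestone dimensions of the queries and of their dual. Its cost is therefore bounded by a function of the cost of inference alone. Third, we determine the growth of this function for each of the three privacy notions, at fixed privacy parameters and with a factor of six allowed in the error.

Sec. II sets up the problem, Sec. III relates it to earlier work, and Sec. IV specifies the privacy notions. Sec. V states the general results and Sec. VI presents the example. Proofs are in the appendices.

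## II. Privacy-Utility Tradeoff Problem

A *workload* consists of a finite universe $\mathcal U$ of records and a nonempty set $\mathcal Q$ of queries $q:\mathcal U\to\{0,1\}$. The sensitive data is a database $x\in\mathcal U^n$. The useful data is the answer vector
$$y_x(q)=\frac1n\sum_{i=1}^n q(x_i),\qquad q\in\mathcal Q .$$

**Privacy:** Two databases are *neighbors* if they differ in one position. The laws of the release on neighbors must be close, in one of the senses given in Sec. IV.

**Utility:** A mechanism with release $Z\in[0,1]^{\mathcal Q}$ has *error* $\max_x \mathbb E\|Z-y_x\|_\infty$. The constant release $1/2$ has error at most $1/2$.

We compare two observation constraints, and place no limit on computation.

1) *Inference:* the law of $Z$ may depend on $x$ arbitrarily. Since $x$ determines $y_x$, this is also the full data scenario.

2) *Output perturbation:* the law of $Z$ depends on $x$ only through $y_x$. The noise need not be additive or independent of the answers.

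**Privacy-utility tradeoff:** Let $n_{\rm INF}(\alpha)$ be the least $n_0$ such that, for every $n\ge n_0$, some private inference mechanism has error at most $\alpha$. Define $n_{\rm OP}(\alpha)$ likewise. The worst-case cost of output perturbation is
$$\Psi_\alpha(m)=\sup\{\,n_{\rm OP}(6\alpha):\ \text{workloads with } n_{\rm INF}(\alpha)\le m\,\}.$$
The supremum ranges over workloads of every size, so even its finiteness requires proof.

In [1] the database has a given distribution, and $\pi_{\rm INF}(\alpha)$ and $\pi_{\rm OP}(\alpha)$ denote the least leakage at expected distortion $\alpha$. Under the linkage inequality, either of [1, Theorems 1 and 2] gives $\pi_{\rm OP}=\pi_{\rm INF}$ in our setting.

## III. Connections to Oblivious Mechanisms and Private Learning

Output perturbation mechanisms are also called *oblivious* [5], [6]. Schmutte and Yoder [7] showed that they can be strictly suboptimal in Bayesian decision problems. In the other direction, Bhaskara et al. [8] reduced general mechanisms for linear queries to additive noise when the database size is unrestricted. Such reductions underlie tight bounds for large databases [9] and for continual counting [10]. Our example shows that no general reduction of this kind preserves the number of records.

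The closest separation known to us is due to Cohen et al. [11]. On an ordered domain of size $N$, they find an interior point privately from $\tilde O(\log^*N)$ records. They also show that optimizing a general low-sensitivity quasi-concave score costs $\tilde\Theta(2^{\log^*N})$. That gap is exponential, and it compares two different problems. Ours is of tower type, holds for a single workload, and has a converse.

Private learning and query release are known to be possible for Littlestone classes [12]–[15]. Theorem 3 shows that the answers alone suffice. Its proof uses the irreducible classes of Ghazi et al. [13] and a decomposition and counting argument in the manner of Lyu [14]. It combines these with large-margin selection [16] and the median mechanism [17]. Theorem 2 is a short combination of packing arguments [18], [19] with the net mechanism [3].

Our lower bound is related to the failure of property A in graphs of large girth [20]. The inference mechanism borrows private scale selection from [21], private quantiles from [22], and min-wise hashing from [23].

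## IV. Privacy Measures and Properties

Let $P$ and $P'$ be the laws of the release on any two neighbors. A mechanism is *$(\varepsilon,\delta)$-private* if $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. It is *$\varepsilon$-concentrated* if the Rényi divergences satisfy $D_\lambda(P\|P')\le\lambda\varepsilon^2/2$ for all $\lambda>1$. This is $(\varepsilon^2/2)$-zCDP in the terminology of [19].

We use the following standard properties [2], [19].

- Under adaptive composition, the parameters $\varepsilon$ and $\delta$ add. For concentrated privacy, the values $\varepsilon^2$ add.
- An $(\varepsilon,0)$-private mechanism is $\varepsilon$-concentrated. A count with added $\mathcal N(0,\sigma^2)$ noise is $(1/\sigma)$-concentrated.
- For databases differing in $m$ positions, the relative entropy between the releases is at most $\varepsilon m$ under $(\varepsilon,0)$-privacy. It is at most $\varepsilon^2m^2/2$ under $\varepsilon$-concentrated privacy.

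The quantities $n_{\rm INF}$, $n_{\rm OP}$ and $\Psi_\alpha$ always refer to one of three regimes, each with $\varepsilon=1/5$: *pure* ($\delta=0$), *concentrated*, or *approximate* ($\delta=1/(50n^2)$).

**Remark 1.** A known prior makes it easy to reverse the hierarchy of [1]. Let $n$ be odd, and let the database be uniform on two complementary bit strings $x,\bar x$ whose sums differ by one. Suppose the sum must be released with error probability $p<1/2$. Output perturbation needs pure privacy parameter at least $\theta=\ln\frac{1-p}{p}$. Inference achieves $2\theta/n$: on a database at distance $j$ from $x$, it outputs the sum of $x$ with log-odds $\theta(1-2j/n)$. Our inference mechanisms use no prior and are accurate on every database.

## V. Hierarchy of Privacy-Utility Tradeoffs under Differential Privacy

Here $\log^*t$ is the number of binary logarithms needed to bring $t$ to at most $1$.

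**Theorem 1 (Worst-Case Cost of Output Perturbation).** *Fix $0<\alpha\le1/20$. As $m\to\infty$, with constants depending only on $\alpha$:*

1. *In the pure regime, $\Psi_\alpha(m)=\Theta(m)$.*
2. *In the concentrated regime, $\Psi_\alpha(m)=\Theta(m^2)$.*
3. *In the approximate regime, $\Omega(m/\log^2m)\le\log^*\Psi_\alpha(m)\le O(m)$.*

Pure privacy is the notion considered in [1]. For worst-case error, their equivalence survives there up to constants. Under either relaxation it fails by an unbounded factor. Appendix F derives Theorem 1 from the example of Sec. VI and the next two theorems.

**Theorem 2 (Pure and Concentrated Privacy).** *Let $0<\alpha\le 1/20$ and $n_{\rm INF}(\alpha)\le m$. Then $n_{\rm OP}(6\alpha)=O(m/\alpha^3)$ in the pure regime, and $n_{\rm OP}(6\alpha)=O(m^2/\alpha^3)$ in the concentrated regime.*

Appendix B proves this by bounding the number of well-separated answer vectors. Approximate privacy gives no such bound, so it requires a different argument. The *dual* of a workload treats each record as a function on $\mathcal Q$.

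**Theorem 3 (Approximate Privacy).** *Let $\mathcal Q$ and its dual have Littlestone dimension at most $L\ge1$, and let $\alpha,\varepsilon,\delta\in(0,1)$. There is an $(\varepsilon,\delta)$-private output perturbation mechanism with error at most $\alpha$ whenever*
$$n\ge \operatorname{poly}(L/\alpha)\,\varepsilon^{-1}\log(2/\delta).$$
*Consequently, in the approximate regime and for fixed $\alpha\le1/20$, $n_{\rm INF}(\alpha)\le m$ implies $\log^*n_{\rm OP}(\alpha)=O(m)$.*

Appendix C contains the proof.

## VI. An Extremal Example

For integers $\Delta\ge3$ and $K\ge1$, there is a connected $\Delta$-regular graph with girth greater than $16K$ and with $N\le4\Delta^{16K}$ vertices [24]. Write $V$ for its vertex set, $d$ for its distance, and $B(v,r)$ for a closed ball. Every ball of radius at most $4K$ induces a tree, and paths in this tree are the unique shortest paths of the graph.

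For each ordered pair $(a,b)$ of adjacent vertices and each $r\in\{1,\dots,K\}$, define
$$F(a,b,r)=\{v: d(a,v)\le r,\ d(b,v)\le r\},\qquad H(a,b,r)=\{v: d(a,v)<d(b,v)\le r\}.$$
These sets are the records of the *ball workload*. There is one query for each vertex $v$, and it asks whether the record contains $v$.

**Theorem 4 (Output Perturbation for the Ball Workload).** *For every $n\le K$ there is a distribution on databases $X$ of size $n$ such that, for all $\varepsilon,\delta\ge0$, every $(\varepsilon,\delta)$-private output perturbation mechanism satisfies*
$$\Pr\big(\|Z-y_X\|_\infty<\tfrac12\big)\le\delta+\frac{1+e^\varepsilon}{\Delta}.$$
*The same bound holds for the probability that such a mechanism names a query with a nonzero answer, although some answer always equals $1$.*

**Theorem 5 (Inference for the Ball Workload).** *For every $\alpha\in(0,1)$ there is a constant $C_\alpha$, independent of $\Delta$ and $K$, with the following property. Let $\varepsilon\in(0,1]$ and $\delta\in(0,1/2]$. A private inference mechanism with error at most $\alpha$ exists whenever $\varepsilon n\ge C_\alpha s$, where*
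$$s=\begin{cases}\log N&\text{for $(\varepsilon,0)$-privacy},\\ \sqrt{\log N}&\text{for $\varepsilon$-concentrated privacy},\\ \log^*N\cdot\log^2(\log^*N/\delta)&\text{for $(\varepsilon,\delta)$-privacy}.\end{cases}\tag{1}$$

These theorems are proved in Appendices D and E. In the notation of [1], they have the following consequence.

**Corollary 1 (Reversal of the Hierarchy).** *Fix $\alpha\in(0,1/3]$ and $\delta\in(0,1/10]$. Measure distortion by $\mathbb E\|Z-Y\|_\infty$, and leakage by the least $\varepsilon$ for which the mechanism is $(\varepsilon,\delta)$-private. There are data models with $n$ records, in which $Y$ is a vector of counting query answers, such that as $n\to\infty$,*
$$\pi_{\rm INF}(\alpha)=O\!\left(\frac{\log^*n\,(\log\log^*n)^2}{n}\right),\qquad \pi_{\rm OP}(\alpha)\ge n\ln2-O(1).$$

## VII. Conclusion

The failure of the linkage inequality has very different consequences under different forms of differential privacy. For counting queries at constant worst-case error, with a constant factor allowed in that error, discarding the database can turn $m$ records into order $m$, order $m^2$, or a tower of height nearly $m$. Under the two relaxed notions, a general-purpose mechanism that is nearly optimal for every workload must therefore use more than the answers to that workload.

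Two questions remain. Our bounds on the height of the tower differ by a factor of order $\log^2m$. Also, Theorem 3 covers Boolean queries only, and we do not know whether the cost stays finite for real-valued linear queries.

## Appendix A. Known Results Used in the Proofs

The Littlestone dimension is defined recursively. The empty class has dimension $-1$, and every other class has dimension at least $0$. For $j\ge0$, a class $\mathcal F$ has $\operatorname{Ldim}\mathcal F\ge j+1$ if, for some $u$, both $\{q\in\mathcal F:q(u)=0\}$ and $\{q\in\mathcal F:q(u)=1\}$ have dimension at least $j$. This dimension is monotone under inclusion and is at least the VC dimension.

**(A1) Approximation** [25]. There is a universal constant $C_0$ with the following property. Let a class have VC dimension at most $L\ge1$, and let $k\ge C_0L/\gamma^2$. For every distribution on the domain, there is a $k$-tuple of points on which each member's average is within $\gamma$ of its mean.

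**(A2) Experts** [26]. Let the dual of $\mathcal Q$ have Littlestone dimension at most $L$. For each $T$ there is a set of at most $(T+1)^L$ Boolean functions on query sequences, called experts. For every record $u$ and every $q_1,\dots,q_T$, some expert $e$ has $e(q_1,\dots,q_t)=q_t(u)$ for all $t\le T$.

**(A3) Thresholds** ([27, Lemma 6.7.9]; see [28]). Let $\tau$ be the largest integer for which there are records and queries with $q_j(u_i)=\mathbf 1[i\le j]$ for $1\le i,j\le\tau$. Then $\operatorname{Ldim}\mathcal Q\le2^{\tau+2}$. Reversing both orders shows that the dual has the same $\tau$.

**(A4) Interior points.** Given $t$ entries from an ordered set of size $N$, an *interior point* is any element between their minimum and maximum, inclusive. A $(1/5,\,1/(50t^2))$-private algorithm that finds one with probability at least $3/4$ on every input requires $t=\Omega(\log^*N)$ [22, Theorem 3.2]. For failure probability $\beta$, it suffices that $\varepsilon t\ge C\log(N/\beta)$ under $(\varepsilon,0)$-privacy [29]. Under $(\varepsilon,\delta)$-privacy, it suffices that $\varepsilon t\ge C\log^*N\cdot\log^2(\log^*N/(\beta\delta))$ [11]. Here $C$ is universal.

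**(A5) Noisy binary search** [30, Theorem 1.1]. Consider coins with biases $p_0\le\dots\le p_N$, where $p_0<1/2<p_N$. With $O(\log(N/\beta))$ flips one finds, with probability at least $1-\beta$, an index $i$ such that $[p_i,p_{i+1}]$ meets $(0.3,0.7)$.

## Appendix B. Proof of Theorem 2

Take a private mechanism with error at most $\alpha$ on $m$ records. By Pinsker's inequality, its laws on neighbors are within total variation distance $1/10$.

First, the VC dimension of $\mathcal Q$ is less than $2m$. Otherwise, take shattered records $u_{i,0},u_{i,1}$ for $i\le m$, and encode a uniform $b\in\{0,1\}^m$ as the database $(u_{i,b_i})_i$. The distance between two such answer vectors is at least the fraction of differing bits. Nearest-vector decoding therefore errs on an expected fraction at most $2\alpha\le0.1$ of the bits. Privacy forces each bit to be wrong with probability at least $0.45$, a contradiction.

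Next, let $\mathcal C$ be a maximal set of answer vectors of $m$-record databases at pairwise distances greater than $4\alpha$. By Markov's inequality, a uniform member of $\mathcal C$ can be decoded from the release with probability at least $1/2$. Fano's inequality and the relative entropy bounds of Sec. IV give
$$\tfrac12\ln|\mathcal C|-\ln2\le\begin{cases}\varepsilon m&\text{(pure)},\\ \varepsilon^2m^2/2&\text{(concentrated)}.\end{cases}$$

Put $t=\lceil2C_0/\alpha^2\rceil$. By (A1), the answer vector $y$ of a database of any size is within $\alpha$ of that of a database of size $tm$. Hence $y$ is within $5\alpha$ of an average of $t$ members of $\mathcal C$.

Release one such average $z$ with probability proportional to $\exp(-\varepsilon n\|z-y\|_\infty/2)$. This exponential mechanism [29] is $(\varepsilon,0)$-private and uses only $y$. Its error is at most
$$5\alpha+\frac{2(t\ln|\mathcal C|+1)}{\varepsilon n},$$
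which gives both bounds. ∎

## Appendix C. Proof of Theorem 3

Set $\gamma=\alpha/9$, $k=\lceil4C_0L/\gamma^2\rceil$ and $M=(k2^L)^L$. Let $\mathcal G\subseteq\mathcal Q$ be nonempty with Littlestone dimension $\ell$, and let $g:\mathcal U\to\{0,1\}$. Call $(\mathcal G,g)$ *admissible of level $\ell$*, with *center* $g$, if
$$\operatorname{Ldim}\{q\in\mathcal G:q=g\text{ on }S\}=\ell\quad\text{whenever }|S|\le k2^{L-\ell}.$$
The pair is *inside* $\mathcal F$ if $\mathcal G\subseteq\mathcal F$. Every pair $(\{q\},q)$ is admissible of level $0$.

**Lemma 1.** *If $(\mathcal G,g)$ is admissible, then some average of $k$ members of $\mathcal G$ is within $\gamma$ of $g$ at every record.*

*Proof.* The class $\{q\oplus g:q\in\mathcal G\}$ has VC dimension at most $L$. Given a distribution on records, (A1) supplies a $k$-tuple that approximates it within $\gamma/2$ on this class. Some $q\in\mathcal G$ agrees with $g$ on the tuple, so it differs from $g$ with probability at most $\gamma/2$.

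By the minimax theorem, some mixture of members of $\mathcal G$ is within $\gamma/2$ of $g$ at every record. Applying (A1) to the dual replaces the mixture by a $k$-tuple, at a further cost of $\gamma/2$. ∎

**Lemma 2.** *Suppose no admissible pair inside $\mathcal F$ has level above $\ell$. Then the admissible pairs of level $\ell$ inside $\mathcal F$ have at most $M$ distinct centers.*

*Proof.* Let $\mathcal F'\subseteq\mathcal F$ have dimension $j>\ell$. For each $u$, let $f(u)$ be a label maximizing the dimension of $\{q\in\mathcal F':q(u)=f(u)\}$. The other label gives dimension less than $j$.

Since $(\mathcal F',f)$ is not admissible, there are $u_1,\dots,u_t$, with $t\le k2^{L-j}$, on which agreement with $f$ also lowers the dimension. Split $\mathcal F'$ according to the first $u_i$ at which a query disagrees with $f$, with one more part for no disagreement. This gives at most $k2^L$ parts, each of dimension less than $j$.

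Starting from $\mathcal F$, split until all parts have dimension at most $\ell$. The resulting decision tree has at most $M$ leaves. Each branch inspects at most $\sum_{j=\ell+1}^{L}k2^{L-j}<k2^{L-\ell}$ records.

Run a center $g$ of level $\ell$ down the tree, and let $\mathcal F_0$ be the class at the leaf it reaches. By admissibility, $\{q\in\mathcal F_0:q(u)=g(u)\}$ has dimension at least $\ell$ for every $u$. Two distinct centers at one leaf would thus give $\operatorname{Ldim}\mathcal F_0>\ell$, which is impossible. ∎

**Lemma 3.** *Let $\mathcal F\subseteq\mathcal Q$ be nonempty, let $\varepsilon\le1$, and let $n\ge\frac{2L}{\gamma\varepsilon}\ln\frac{4(L+1)M}{\delta}$. There is an $(\varepsilon,\delta)$-private procedure that sees only $y=y_x$ and returns $k$ members of $\mathcal F$, one of which has $y(q)\ge\max_{\mathcal F}y-4\gamma$.*

*Proof.* For each center $g$ of an admissible pair inside $\mathcal F$, define
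$$\varphi(g)=\max_{\mathcal G}\Big(\min_{q\in\mathcal G}y(q)+\frac\gamma L\operatorname{Ldim}\mathcal G\Big),$$
where $\mathcal G\subseteq\mathcal F$ ranges over the classes for which $(\mathcal G,g)$ is admissible. Between neighbors, $\varphi(g)$ changes by at most $1/n$. Singleton classes show that $\varphi^*:=\max_g\varphi(g)\ge\max_{\mathcal F}y$.

Let $A_y=\{g:\varphi(g)>\varphi^*-\gamma/L\}$. If $g\in A_y$ attains its score at level $\ell$, the maximizing class lies in
$$\mathcal F_\ell=\{q\in\mathcal F:y(q)>\varphi^*-(\ell+1)\gamma/L\}.$$
No admissible pair inside $\mathcal F_\ell$ has level above $\ell$, since its score would exceed $\varphi^*$. Lemma 2 gives $|A_y|\le(L+1)M$.

Draw $g\in A_y$ with probability proportional to $e^{\varepsilon n\varphi(g)/2}$. For neighboring answers $y,y'$, first use these weights on the common set $A_y\cup A_{y'}$. The two resulting laws have likelihood ratio at most $e^\varepsilon$. Conditioning each law on its own set changes it in total variation by at most
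$$(L+1)M\,e^{-\varepsilon n\gamma/(2L)}\le\delta/4 .$$
Since $1+e^\varepsilon\le4$, the draw is $(\varepsilon,\delta)$-private.

For each center, fix in advance a $k$-tuple from $\mathcal F$ as in Lemma 1, and return the tuple of the drawn $g$. The class $\mathcal G$ attaining $\varphi(g)$ has $\min_{\mathcal G}y>\max_{\mathcal F}y-2\gamma$. By Lemma 1, some tuple from $\mathcal G$ also approximates $g$. The averages of the two tuples differ by at most $2\gamma$ at every record. The mean of $y$ over the returned tuple is therefore at least $\max_{\mathcal F}y-4\gamma$. ∎

Complementing the queries gives the same result for minima.

**The mechanism.** Choose $T=O(kL\log(kL))$ with $2^T>(T+1)^{kL}$. A *predictor* is an average of $k$ experts from (A2), so there are fewer than $2^T$ predictors. By (A1) and (A2), for every sequence of at most $T$ queries, some predictor is within $\gamma$ of $y$ along the whole sequence.

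Initially all predictors survive. Round $t\le T$ proceeds as follows.

1. For each $q$, let $z(q)$ be a median of the surviving predictors at $(q_1,\dots,q_{t-1},q)$.
2. Partition $\mathcal Q$ by the value of $\lfloor z(q)/\gamma\rfloor$. On each part, run Lemma 3 for the maximum and for the minimum. Add Laplace noise to the answer of each returned query to obtain $\hat y(q)$.
3. If $|\hat y(q)-z(q)|\le2\gamma$ for all returned queries, release $z$ and stop. Otherwise let $q_t$ be a violating query, and delete the predictors that differ from $\hat y(q_t)$ by more than $2\gamma$.

If the rounds or the predictors run out, release the constant $1/2$.

The mechanism sees only $y$ and makes $O(Tk/\gamma)$ private calls. Divide $\varepsilon$ and $\delta$ equally among them. For $n$ as in the theorem, Lemma 3 applies to every call, and all Laplace noises have magnitude at most $\gamma$ with probability at least $1-\gamma$.

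On that event, a predictor within $\gamma$ of $y$ on $q_1,\dots,q_t$ survives round $t$. Each round that does not stop deletes at least half of the predictors, so the mechanism stops at step 3.

At that point, let $q$ be any query, and let $q^*$ be the approximate maximizer returned for its part. Then
$$y(q)\le y(q^*)+4\gamma\le z(q^*)+7\gamma\le z(q)+8\gamma .$$
The lower bound is symmetric. The error is thus at most $8\gamma+\gamma=\alpha$.

**The tower bound.** Suppose $n_{\rm INF}(\alpha)\le m$ in the approximate regime, with $\alpha\le1/20$. Restrict the $m$-record mechanism to the records and queries of (A3). With probability at least $9/10$, all answers are within less than $1/2$ of the truth. In that case, the least $j$ with $Z(q_j)\ge1/2$ is an interior point.

By (A4), $\log^*\tau=O(m)$. The first part of the theorem, with $L=2^{\tau+2}$ and $\delta=1/(50n^2)$, gives $n_{\rm OP}(\alpha)\le\operatorname{poly}(2^\tau/\alpha)$. ∎

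## Appendix D. Proof of Theorem 4

For adjacent vertices $a,b$, define
$$x_{ab}=\big(F(a,b,1),\dots,F(a,b,n-1),\,H(a,b,n)\big).$$
Since $F$ is symmetric in $a$ and $b$, the databases $x_{ab}$ and $x_{ba}$ are neighbors. The number of records of $x_{ab}$ containing $v$ is
$$\big(n-\max\{d(a,v),d(b,v)\}\big)_++\mathbf 1[d(a,v)<d(b,v)\le n]=\big(n-d(a,v)\big)_+ .$$
The answers therefore do not depend on $b$, and the answer at $a$ is $1$. Let $X=x_{ab}$ for a uniformly random ordered adjacent pair $(a,b)$.

If $\|Z-y_X\|_\infty<1/2$, any maximizer of $Z$ has a nonzero answer. It thus suffices to treat mechanisms that output a vertex $o$. Write $P_a$ for the law of $o$ on $x_{ab}$, which does not depend on $b$. Privacy gives $P_a(E)\le e^\varepsilon P_b(E)+\delta$ for adjacent $a,b$.

For $v\ne o$, fix a neighbor $p_o(v)$ of $v$ that is closer to $o$, and put $p_o(o)=o$. If the answer at $o$ is nonzero, then $d(a,o)<K$. The edge $ab$ then lies in the tree $B(o,K)$, so $p_o(a)=b$ or $p_o(b)=a$. The success probability is therefore at most
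$$\mathbb E\,P_a\big(p_o(a)=b\big)+\mathbb E\,P_a\big(p_o(b)=a\big)\le\mathbb E\,P_a\big(p_o(a)=b\big)+e^\varepsilon\,\mathbb E\,P_b\big(p_o(b)=a\big)+\delta .$$
Given either endpoint, the other is uniform among $\Delta$ neighbors. Each expectation on the right is thus at most $1/\Delta$. ∎

## Appendix E. Proof of Theorem 5

The mechanism first finds a few vertices near all the large answers. It then uses them as roots to release the nearby answers. Throughout, $s$ is given by (1), and "constant" means depending only on $\alpha$.

### A. Private nets

An *$\eta$-net* for a list of $n'$ entries from an ordered set is a set that meets every interval containing at least $\eta n'$ entries. In particular, it contains every value occurring that often.

**Lemma 4.** *Let the ordered set have size at most $N$, and let $\varepsilon n'\ge C(\eta,\beta)\,s$. A private procedure returns at most $4/\eta$ points, which form an $\eta$-net with probability at least $1-\beta$.*

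*Proof.* Sort the list and cut it into consecutive blocks of size $t=\lfloor\eta n'/2\rfloor$, discarding any remainder. Return a private interior point of each block, presented in random order. An interval with at least $\eta n'$ entries contains a whole block, and hence its interior point. Changing one entry changes each block, as a multiset, in at most one element. Composition and (A4) settle the pure and approximate cases.

For concentrated privacy, identify the ordered set with a subset $\{1,\dots,N'\}$ of $\{1,\dots,N\}$. For $0\le i\le N'$, let coin $i$ show heads if the number of block entries at most $i$, plus fresh $\mathcal N(0,t^2/4)$ noise, exceeds $t/2$. The biases are nondecreasing. They are below $0.16$ when the count is $0$, and above $0.84$ when it is $t$. For the index $i$ found by (A5), the element $i+1$ is therefore an interior point. This search is $O(\sqrt{\log(N/\beta)}/t)$-concentrated, and composition applies as before. ∎

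The mechanism below accesses the data through a constant number of nets and Laplace histograms. Given earlier outputs and data-independent randomness, one record affects at most one entry in each call. Dividing the privacy parameters among the calls therefore proves privacy. A large enough $C_\alpha$ makes the failure probability of every call smaller than any prescribed constant.

### B. Finding roots

Fix for each record a description as $F(a,b,r)$ or $H(a,b,r)$. If the record contains $v$, then $a,b\in B(v,K)$. Call $v$ *popular* if $y_x(v)\ge\alpha$.

The *median* of three vertices is a minimizer of the sum of the distances to them, with ties broken by a fixed rule. For three vertices in a ball of radius $K$, it is their tree median. Let $\nu$ be the law of the median of the $a$-vertices of three independent uniform records of $x$. Put $\kappa=\alpha^3/10$.

**Lemma 5.** *If $v$ is popular, some path $P\subseteq B(v,K)$ has $\nu(P)\ge\kappa$.*

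*Proof.* With probability at least $\alpha^3$, all three vertices lie in $B(v,K)$. Given this event, they are independent with a common law $\mu$. Root the ball at $v$, and call a vertex *large* if its subtree has $\mu$-mass above $1/6$. The large vertices form a rooted subtree with at most five leaves, so five paths cover them.

The subtree of the median contains at least two of the three vertices. If the median is not large, two of them thus lie in the same maximal subtree of mass at most $1/6$. This has conditional probability at most $3/6$. One of the five paths therefore has $\nu$-mass at least $\alpha^3/10$. ∎

A *batch* is formed by permuting the records at random and cutting them into $\lfloor n/6\rfloor$ groups of six. Each group gives a pair $(c,c')$ of medians.

Let $E$ be a set of pairs, fixed before the permutation, with $(\nu\times\nu)(E)\ge\theta$. Then $E$ contains at least a fraction $\theta/2$ of the batch, except with probability $O(1/(\theta^2n))$. This follows from Chebyshev's inequality, because twelve draws without replacement are within total variation $66/n$ of independent draws.

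Put $\eta=\kappa^2/600$, and let $J$ be a large constant.

1. Take a batch and compute an $\eta$-net $\Lambda$ for the distances $d(c,c')$.
2. For each $\ell\in\Lambda$, repeat the following $J$ times. Take a fresh batch and a fresh uniform ranking of $V$. For each pair, take the first $\lceil\ell/2\rceil+1$ vertices of a fixed shortest path from $c$ to $c'$, or the whole path if it is shorter. Keep the top-ranked one. Compute an $\eta$-net for the kept vertices, in any fixed order on $V$.

Let $R$ be the union of the nets from step 2. Its size is bounded by a constant.

**Lemma 6.** *With probability at least $1-\alpha/2$, every popular vertex is within distance $3K$ of $R$.*

*Proof.* Fix a popular $v$, and identify the path $P$ of Lemma 5 with an interval of integers. Choose quintiles $t_1\le t_2\le t_3\le t_4$ of $\nu$ on $P$. They determine five consecutive closed intervals $I_1,\dots,I_5$, which share endpoints and each have mass at least $\kappa/5$.

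Pairs in $I_2\times I_4$ have mass at least $\kappa^2/25$, and their distances lie in $[t_3-t_2,\ t_4-t_1]$. Unless the batch or the net fails, $\Lambda$ contains some $\ell$ in this range. Put $\lambda=\lceil\ell/2\rceil$.

Every $c\in I_3$ satisfies $t_4-c\ge\lambda$ or $c-t_1\ge\lambda$. Reversing $P$ if necessary, the set $I=\{c\in I_3:t_4-c\ge\lambda\}$ has mass at least $\kappa/10$. For $(c,c')\in I\times I_5$, step 2 examines exactly the segment $[c,c+\lambda]$. The union of these segments has at most $\ell+\lambda+1\le3(\lambda+1)$ vertices.

Let $w$ be the top-ranked vertex of this union. It lies in each segment with probability at least $1/3$. With probability at least $(1/3-1/6)/(1-1/6)=1/5$, it therefore lies in the segments of a subset of $I$ of mass at least $\nu(I)/6$. The pairs that keep $w$ then have mass at least
$$\frac{\kappa}{60}\cdot\frac\kappa5=2\eta .$$
So $w$ enters the net unless the batch or the net fails. Apart from those failures, $R$ meets $B(v,K)$ with probability at least $1-(4/5)^J$.

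Now take a maximal family of popular vertices at pairwise distances greater than $2K$. Their $K$-balls are disjoint, and each contains the $a$-vertices of at least $\alpha n$ records. The family thus has at most $1/\alpha$ members. For large $J$ and $C_\alpha$, a union bound shows that $R$ meets all these balls with the stated probability. Every popular vertex is within $2K$ of a member of the family. ∎

### C. Releasing the answers near a root

**Lemma 7.** *Given a vertex $o$, a constant number of nets and one Laplace histogram estimate $y_x(v)$ within $\alpha$ for all $v\in B(o,3K)$ simultaneously. The failure probability can be made smaller than any prescribed constant.*

*Proof.* Root the tree $\mathcal T=B(o,4K)$ at $o$. Only records with $a,b\in\mathcal T$ can contain such a $v$. Every other record contributes a dummy entry to each list and nothing to the histogram. Put $\xi=\alpha/4$.

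*Reduction to a few paths.* Order $\mathcal T$ by depth-first preorder. Compute one $\xi$-net for the $a$-vertices and one for the $b$-vertices. Let $\mathcal P$ be the set of paths from $o$ to the net points, and call their union the *skeleton*. Each component of $\mathcal T$ minus the skeleton is a full subtree, and hence a preorder interval missing both nets. It contains fewer than $\xi n$ of the $a$-vertices and fewer than $\xi n$ of the $b$-vertices.

The deepest skeleton ancestors of $a$ and $b$ are equal or adjacent, where a vertex counts as its own ancestor. Assign the record to a path $P\in\mathcal P$ containing both ancestors. For $w\in\mathcal T$, let $t(w)$ be the depth of its deepest ancestor on $P$, and let $h(w)$ be its distance from that ancestor. Define
$$d_P(w,v)=h(w)+|t(w)-t(v)|+h(v).$$
This equals $d(w,v)$ whenever the path from $w$ to $v$ meets $P$. For $w\in\{a,b\}$, that can fail only if $w$ and $v$ lie in the same component off the skeleton. Replacing $d$ by $d_P$ in the definition of each record therefore changes the count at $v$ by at most $2\xi n$.

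*Reduction to boxes.* The condition $d_P(w,v)\le r$ is equivalent to
$$h(w)-r+t(w)\le t(v)-h(v)\quad\text{and}\quad h(w)-r-t(w)\le-t(v)-h(v).$$
Give each record five integer features: the two left-hand sides for $w=a$, the two for $w=b$, and $t(a)$. All lie in $[-5K,4K]$, a range of size at most $N$.

Classify the records by their path, their kind ($F$ or $H$), and the value of
$$\big(t(b)-t(a),\ h(b)-h(a)\big)\in\{(\pm1,0),(0,\pm1)\}.$$
There are at most $8|\mathcal P|$ classes. Within a class, the condition $d_P(a,v)<d_P(b,v)$ is always true, always false, equivalent to $t(a)\ge t(v)$, or equivalent to $t(a)\le t(v)$. For each class and each $v$, modified membership is thus either impossible or described by a box with at most one one-sided bound per feature.

*Counting in boxes.* Compute a net with parameter $\xi'=\xi/(40|\mathcal P|)$ for each feature. Divide each feature's range into the net points, as singletons, and the remaining gaps. Each gap holds fewer than $\xi'n$ records. Release a Laplace histogram indexed by class and by cell of the resulting five-dimensional grid. It has a constant number of bins.

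To estimate the count at $v$, add the noisy bins that lie wholly inside the box of their class. A one-sided bound splits at most one gap and no singleton. The number of records missed is therefore at most $8|\mathcal P|\cdot5\xi'n=\xi n$. For large $C_\alpha$, the total absolute noise is at most $\xi n$ with the required probability. The overall error in the count is at most $4\xi n=\alpha n$. ∎

To finish, apply Lemma 7 to every $o\in R$, with total failure probability at most $\alpha/2$. For $v$ within $3K$ of some root, release the estimate from one such root, clipped to $[0,1]$. For all other $v$, release $0$.

By Lemma 6, with probability at least $1-\alpha$ every answer is within $\alpha$ of the truth. The error is at most $2\alpha$ on every database. Replacing $\alpha$ by $\alpha/2$ proves Theorem 5. ∎

## Appendix F. Proofs of Theorem 1 and Corollary 1

The upper bounds in Theorem 1 follow from Theorems 2 and 3.

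For the lower bounds, take the ball workload with $\Delta=100$, so that $\log N=O(K)$. A mechanism that is private in the pure or concentrated regime is $(0,1/10)$-private, by Pinsker's inequality. In the approximate regime it is $(1/5,1/50)$-private. In every case, Theorem 4 shows that output perturbation on $K$ records has error at least $(1-0.12)/2>6\alpha$. Hence $n_{\rm OP}(6\alpha)>K$.

By Theorem 5, $n_{\rm INF}(\alpha)\le m$ holds for some $K=\Omega(m)$ in the pure regime, and for some $K=\Omega(m^2)$ in the concentrated regime. In the approximate regime it suffices that
$$n\ge5C_\alpha\log^*N\cdot\log^2(50n^2\log^*N)\quad\text{for all }n\ge m.$$
For large $m$, this holds when $\log^*N\le cm/\log^2m$, where $c>0$ is a small constant depending on $\alpha$. Since $\log^*N\le\log^*K+O(1)$, we may take $\log^*K=\Omega(m/\log^2m)$. This proves Theorem 1.

For Corollary 1, take $K=n$, $\Delta=2^n$, and the distribution of Theorem 4. Then $\log^*N\le\log^*n+O(1)$, and Theorem 5 gives the bound on $\pi_{\rm INF}$. Distortion at most $1/3$ implies $\Pr(\|Z-Y\|_\infty<1/2)\ge1/3$. For output perturbation, Theorem 4 then forces $1+e^\varepsilon\ge(1/3-1/10)\,2^n$. ∎
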